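\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter
\title{Sampling Predictions to Guarantee F1 Score\\ on Every Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much F1 score must be given up
to make predictions that do not depend on the batch in which they are evaluated.
Labels may be arbitrarily dependent.
If the best expected F1 on a batch is $F^*$, then one random draw
from the label distribution scores at least $(F^*)^2$, on all batches at once.
We prove that no batch independent rule has a better guarantee at any level $F^*\le 1/2$,
and that sampling is the only rule that attains it at all these levels.
The worst-case price of ignoring the batch is therefore exactly $1/4$.
The same price is necessary and sufficient for one prediction to serve
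micro, macro, and per instance F1 together.
To lower the price to $\varepsilon$, it is necessary and sufficient to know
$\Theta(1/\varepsilon^2)$ bits about the batch, however large the batch is.
As a case study, we discuss the consequences for tagging biomedical articles.
\end{abstract}

\noindent\textbf{Keywords:} F1 score, multilabel classification,
label dependence, randomized decision rules, minimax regret

\section{Introduction}

F1 score is a standard metric for classification when positives are rare.
It is computed on a batch of predictions, and the choice of batch is part of the metric.
In multilabel classification, micro averaging treats the whole label matrix as one batch,
macro averaging uses one batch per label,
and per instance averaging uses one batch per document.

Lipton, Elkan, and Naryanaswamy \cite{lipton} separate the beliefs of a system
from the predictions that it makes to maximize F1.
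They show that calibrated probabilities should be thresholded
at half the best achievable score, and they point out three unwelcome consequences.
The decision about an example depends on the other examples in its batch,
which they call the batch observation.
Different averages call for very different predictions.
And a rare label about which nothing is known is assigned to every example.
Their work leaves open whether these effects can be avoided, and at what cost.

In this paper, we answer both questions for arbitrary joint distributions of labels.
We call a decision rule \emph{batch independent} if adding examples to a batch
does not change the distribution of the predictions for the examples already there.
Such a rule can label a corpus once, before anyone decides how it will be evaluated.
A fixed threshold is batch independent, but it can score almost zero where $1/2$ is achievable.
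We consider instead the rule that predicts a random draw from the belief itself.
Its expected score is always at least the square of the optimum (Theorem~\ref{th:square}).

Our main result is that this rule is optimal and unique.
No batch independent rule guarantees more than the square
at any level up to $1/2$ (Theorem~\ref{th:optimal}).
A rule that matches the square at these levels must be the sampling rule,
and a rule that nearly matches it must nearly be the sampling rule (Theorem~\ref{th:unique}).
In the multilabel setting, one sample is within $1/4$ of optimal for every way of averaging,
and any two of the three usual averages already force this loss (Theorem~\ref{th:multi}).

We also quantify the batch observation itself.
In the setting of \cite{lipton}, the batch acts through a single threshold,
so $O(\log(1/\varepsilon))$ bits about it suffice to come within $\varepsilon$ of optimal.
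With dependent labels the number of bits is $\Theta(1/\varepsilon^2)$ (Theorem~\ref{th:bits}).

As a case study, we return to the assignment of MeSH terms to articles.
Sampling removes the overprediction of rare terms,
and the square law bounds the score of every system
in terms of the agreement between human indexers.

\section{Definitions of Metrics and Decision Rules}

A \emph{batch} is a finite set $B$ of examples, each needing a yes or no decision.
We identify a prediction $P$ and a gold standard $G$
with the subsets of $B$ that they mark positive. The F1 score is
\[
F(P,G)=\frac{2tp}{2tp+fp+fn}=\frac{2|P\cap G|}{|P|+|G|},
\qquad F(\emptyset,\emptyset)=0.
\]
A \emph{belief} $\mu$ is a probability distribution for $G$,
to be thought of as its conditional distribution given the features.
We write $p_i=\Pr(i\in G)$ and $F^*(\mu)=\max_P\E F(P,G)$.
Random predictions are always independent of $G$.

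\begin{definition}
A decision rule $D$ assigns to every belief $\mu$ on every batch $B$
a random prediction $D(\mu)\subseteq B$, without regard to the names of the examples.
It is batch independent if, for every $B'\subseteq B$,
the set $D(\mu)\cap B'$ is distributed as $D(\mu')$,
where $\mu'$ is the distribution of $G\cap B'$.
\end{definition}

The \emph{sampling rule} predicts an independent draw $G'$ from $\mu$.
It is batch independent.
So are fixed thresholds, coin flips with biases $p_i$,
majority votes of several draws, and mixtures of these rules.
The \emph{regret} of $D$ is $\sup_\mu\{F^*(\mu)-\E F(D(\mu),G)\}$.
Its \emph{guarantee} at level $x$ is the nondecreasing function
\[
g_D(x)=\inf\{\E F(D(\mu),G): F^*(\mu)\ge x\}.
\]

\subsection{Basic Properties of F1}

We need two properties of F1.
The first is the classical fact that it is an inner product; see \cite{gower}.

\begin{lemma}\label{lem:kernel}
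For $S\subseteq B$, define $\phi(S)\in L^2(B\times(0,\infty))$ by
$\phi(S)(i,t)=\sqrt2\,\one[i\in S]\,e^{-t|S|}$.
Then $\langle\phi(P),\phi(G)\rangle=F(P,G)$ and $\|\phi(S)\|\le1$.
\end{lemma}
\begin{proof}
The inner product is $\int_0^\infty 2|P\cap G|\,e^{-t(|P|+|G|)}dt$,
and $F(S,S)\le 1$. \qed
\end{proof}

The second is that enough unpredictable positives make every prediction score poorly.

\begin{lemma}\label{lem:noise}
Let $K\ge1$ and $0<\eta<1$. Suppose that a batch contains $J\ge K/\eta^2$ noise examples,
and that $W$ includes each of them independently with probability $\eta$.
For every set $S$ of at most $K$ other examples and every fixed prediction $P$,
we have $\E F(P,S\cup W)\le4\eta$.
\end{lemma}
\begin{proof}
We may assume that $P\neq\emptyset$. Then
\[
F(P,S\cup W)\le\frac{2K}{1+|W|}+\frac{2|P\cap W|}{|P|}.
\]
Since $|W|$ is binomial, $\E[1/(1+|W|)]\le1/((J+1)\eta)$.
So each term has expectation at most $2\eta$. \qed
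\end{proof}

\subsection{Multilabel Performance Measures}

With $n$ documents and $m$ labels, $B$ is the set of cells of an $n\times m$ matrix.
An \emph{averaged F1} is any metric
\[
M(P,G)=\sum_k w_k\,F(P\cap B_k,\,G\cap B_k),
\]
where the $B_k$ are subsets of $B$ and the weights are nonnegative and sum to one.
Micro F1 uses the single set $B$.
Macro F1 uses the columns and per instance F1 uses the rows, with equal weights.
We write $M^*=\max_P\E M(P,G)$.

\section{Prior Work}

Research on F1 maximization usually takes the batch and the averaging method as given.
Lewis \cite{lewis} observes that optimal decisions depend on the rest of the test set,
and \cite{zhao,lipton} identify the optimal threshold.
For dependent labels, \cite{dembczynski} gives an exact algorithm,
whose weighted probabilities we use in Section~\ref{sec:bits}.
Waegeman et al.\ \cite{waegeman} study the worst-case regret of particular rules,
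and show that assuming independence has regret tending to one.
Our hard instances use a mechanism that goes back to this line of work:
outcomes with many positives can distort marginal probabilities.
Recent work treats local dependence \cite{wang}
and the dimension of convex surrogates \cite{zhang}.
Online thresholding \cite{busa} need not see the batch in advance,
but it assumes identically distributed examples.
However, none of this work finds the best rule that ignores the batch.

Koyejo et al.\ \cite{koyejo} characterize optimal classifiers for each multilabel average.
Wu and Zhou \cite{wu} give margin conditions under which one predictor suits several metrics.
Our simultaneous guarantee places no condition on the distribution.

The closest result to Theorem~\ref{th:square} is the Cover--Hart inequality \cite{cover},
which Gneiting \cite{gneiting} extends to negative definite losses.
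For F1 it bounds the score of a sample from below by $2F^*-1$,
which is vacuous when $F^*\le1/2$.
The step from there to $(F^*)^2$ is a standard use of the Cauchy--Schwarz inequality.
The main contributions of this paper are Theorems~\ref{th:optimal} to~\ref{th:bits},
for which we know of no earlier counterparts.
Theorem~\ref{th:unique} is similar in spirit
to the random dictatorship theorem of Gibbard \cite{gibbard}.
The lower bound in Theorem~\ref{th:bits} is modeled on
the one-way communication problem for Hamming distance \cite{jayram}.

\section{Optimal Batch Independent Rules for F1}

In this section, we establish the guarantee of the sampling rule,
and then show that it is optimal and that it characterizes the rule.

\begin{theorem}\label{th:square}
Let $G'$ and $G$ be independent draws from any belief.
For every averaged F1 metric $M$,
\[
\E M(G',G)\ \ge\ (M^*)^2\ \ge\ M^*-\tfrac14 .
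\]
In particular, the sampling rule has guarantee at least $x^2$ at every level $x$.
\end{theorem}
Note that the prediction $G'$ is the same for all $M$,
while the prediction that achieves $M^*$ is tailored to $M$.
\begin{proof}
Let $\Phi(S)$ be the direct sum of the vectors $\sqrt{w_k}\,\phi(S\cap B_k)$.
By Lemma~\ref{lem:kernel}, $M(P,G)=\langle\Phi(P),\Phi(G)\rangle$ and $\|\Phi(P)\|\le1$.
So for every $P$,
\[
\E M(G',G)=\|\E\Phi(G)\|^2\ge\langle\Phi(P),\E\Phi(G)\rangle^2=(\E M(P,G))^2 .
\]
Finally, $x-x^2\le1/4$ for all $x$. \qed
\end{proof}

\subsection{Optimality of Sampling}

We examine an arbitrary batch independent rule $D$ by applying it to a \emph{pool} of examples.
A hidden topic $\omega$ is drawn from a distribution $\pi$ on a finite set $\Omega$.
There is a finite list of \emph{types}, each of which is an event $\tau\subseteq\Omega$.
The pool has $r$ copies of each type,
and a copy of $\tau$ is positive exactly when $\omega\in\tau$.

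Let $z_\tau$ be the random fraction of the copies of $\tau$
that $D$ predicts positive, and let $\gamma=r^{-1/2}$.
For $A\subseteq\Omega$, define the event
\[
C_A=\{z_\sigma<\gamma\ \text{ for every type $\sigma$ disjoint from $A$}\}.
\]
Informally, $C_A$ says that the prediction is compatible with the topic being in $A$.

\begin{lemma}\label{lem:test}
If $\tau$ is a type, $A\subseteq\tau$, and $\pi(A)>0$, then
\[
g_D(\pi(A))\le\pi(A)\bigl(\E[z_\tau\one_{C_A}]+2\gamma\bigr).
\]
\end{lemma}
\begin{proof}
Fix a copy $i$ of $\tau$.
Form a test batch from $i$, all copies of the types disjoint from $A$, and new noise examples.
The noise examples are negative when $\omega\in A$.
Otherwise they are as in Lemma~\ref{lem:noise}, with $K$ the size of the pool.

When $\omega\in A$ the gold standard is $\{i\}$, so the test batch has $F^*\ge\pi(A)$.
Let $P$ be the prediction of $D$ on this batch,
and let $d$ count the predicted copies of types disjoint from $A$.
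When $\omega\in A$ the score is at most $2\cdot\one[i\in P]/(2+d)$.
Given any $\omega\notin A$, the expected score is at most $4\eta$.

The examples other than noise belong to both the test batch and the pool.
By batch independence, the pair $(\one[i\in P],d)$ has the same distribution in both,
so we may evaluate it in the pool.
If $C_A$ fails, then $d\ge\gamma r=1/\gamma$ and $2/(2+d)\le2\gamma$. Therefore
\[
g_D(\pi(A))\le\pi(A)\bigl(\Pr(i\text{ is predicted and }C_A\text{ holds})+2\gamma\bigr)+4\eta .
\]
Let $\eta\to0$ and average over the $r$ choices of $i$. \qed
\end{proof}

\begin{theorem}\label{th:optimal}
Every batch independent rule has $g_D(x)\le x^2$ for all $x\le1/2$.
\end{theorem}
The bound holds even for a rule designed for one value of $x$.
In the setting of \cite{lipton}, knowing the best achievable score is enough to achieve it.
Here, when that score is at most $1/2$, the same knowledge does not improve the guarantee.

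The proof uses the Erd\H{o}s--Ko--Rado theorem \cite{ekr}:
if $N\ge2k$, a family of $k$-element subsets of an $N$-element set
with no two disjoint members contains at most a fraction $k/N$ of all such subsets.
\begin{proof}
Since $g_D$ is nondecreasing, it suffices to consider $x=k/N\le1/2$ with $k\ge1$.
Let $\pi$ be uniform on $N$ topics, and let the types be all $k$-element sets of topics.
Consider the random family
\[
\mathcal A=\{A:\ |A|=k,\ z_A\ge\gamma,\ C_A\text{ holds}\}.
\]
By the definition of $C_A$, no two of its members are disjoint.
So it always contains at most a fraction $x$ of the types.
Also $z_A\one_{C_A}\le\one[A\in\mathcal A]+\gamma$.
Applying Lemma~\ref{lem:test} with $\tau=A$ and averaging over $A$
gives $g_D(x)\le x(x+3\gamma)$. Now let $r\to\infty$. \qed
\end{proof}

\begin{corollary}\label{cor:quarter}
The smallest regret of a batch independent rule is exactly $1/4$, and sampling attains it.
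\end{corollary}
\begin{proof}
The regret of $D$ is at least $1/2-g_D(1/2)\ge1/4$.
Theorem~\ref{th:square} gives the upper bound. \qed
\end{proof}

\subsection{Uniqueness of Sampling}

The next theorem shows that no other rule has the optimal guarantee.
Its error bounds do not depend on the size of the batch.

\begin{theorem}\label{th:unique}
Let $0\le\delta<1$, and let $D$ be batch independent with
$g_D(x)\ge(1-\delta)x^2$ for all $x\le1/2$.
For every belief $\mu$, the prediction $P=D(\mu)$
can be coupled with a draw $G'$ from $\mu$ so that
\[
\Pr(P\not\subseteq G')\le\delta
\qquad\text{and}\qquad
\Pr(i\in P\triangle G')\le4\delta\quad\text{for every example }i.
\]
In particular, if $\delta=0$ then $D$ is the sampling rule.
\end{theorem}
\begin{proof}
Let the topics be the pairs $(S,e)$ with $\mu(S)>0$ and $e\in\{0,1\}$,
and let $\pi(S,e)=\mu(S)/2$.
Take one type $\{\omega\}$ for each topic,
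and one type $\tau_i=\{(S,e):i\in S\}$ for each $i\in B$.
Below, $o(1)$ refers to $r\to\infty$ with $\mu$ fixed.
Lemma~\ref{lem:test} and the hypothesis give
\begin{equation}\label{eq:test}
\E[z_\tau\one_{C_A}]\ge(1-\delta)\pi(A)-2\gamma
\qquad\text{if }A\subseteq\tau\text{ and }\pi(A)\le\tfrac12 .
\end{equation}

First we extract a sample from the prediction on the pool.
Let $E_\omega$ be the event that $C_{\{\omega\}}$ holds and $z_{\{\omega\}}\ge\gamma$.
These events are disjoint, because on $E_\omega$
every other singleton type has $z<\gamma$.
By (\ref{eq:test}), $\Pr(E_\omega)\ge(1-\delta)\pi(\omega)-3\gamma$.
Using extra randomness, we can define a topic $\omega'$ with distribution $\pi$ such that
\[
\Pr(E_\omega\text{ holds and }\omega'=\omega)=\min\{\Pr(E_\omega),\pi(\omega)\}
\quad\text{for every }\omega .
\]
Then $E_{\omega'}$ holds with probability at least $1-\delta-o(1)$.
Let $G'$ be the first coordinate of $\omega'$. It has distribution $\mu$.

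Independently of all this, choose one copy of each $\tau_i$ uniformly at random.
Let $P$ be the set of $i$ whose chosen copy is predicted.
For every choice, the chosen copies form a batch with belief $\mu$,
so $P$ is distributed as $D(\mu)$.
When $E_{\omega'}$ holds, $z_{\tau_i}<\gamma$ for all $i\notin G'$. Hence
\begin{equation}\label{eq:inside}
\Pr(P\not\subseteq G')\le\delta+o(1)+|B|\gamma=\delta+o(1).
\end{equation}

Next we show that $P$ omits little.
Split $\tau_i$ according to $e$ into disjoint events $A_0$ and $A_1$,
each of probability $p_i/2$.
Every topic lies outside at least one of them,
so $C_{A_0}\cap C_{A_1}$ is disjoint from every $E_\omega$.
Its probability is therefore at most $\delta+o(1)$. By (\ref{eq:test}),
\begin{align*}
\Pr(i\in P)=\E z_{\tau_i}
&\ge\E[z_{\tau_i}\one_{C_{A_0}}]+\E[z_{\tau_i}\one_{C_{A_1}}]-\Pr(C_{A_0}\cap C_{A_1})\\
&\ge p_i-2\delta-o(1).
\end{align*}
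Together with (\ref{eq:inside}), this gives
\[
\Pr(i\in P\triangle G')=p_i-\Pr(i\in P)+2\Pr(i\in P\setminus G')\le4\delta+o(1).
\]
The couplings of $D(\mu)$ and $\mu$ form a compact set,
so a limit point as $r\to\infty$ satisfies both claims. \qed
\end{proof}

The level $1/2$ in Theorem~\ref{th:optimal} cannot be raised.

\begin{proposition}\label{prop:high}
For each $x\in(1/2,1)$, some batch independent rule has $g_D(x)>x^2$.
\end{proposition}
By Theorem~\ref{th:unique}, such a rule falls below the square at some lower level.
\begin{proof}
Let $H=\{i:p_i>1/2\}$. Fix $s,\kappa>0$ with $xe^{-2s}\ge1/2+2\kappa$.
Fix $\eta>0$ so small that $\rho=\eta/(2s\kappa^2)$ satisfies $x-\sqrt{2\rho}>x^2$.
Suppose that a prediction $S$ of size $c$ has expected score at least $x$,
and that sampling scores at most $x^2+\eta$.
We claim that $H$ scores at least $x-\sqrt{2\rho}$.

Expanding the square gives $\|\E\phi(G)-x\phi(S)\|^2\le\eta$.
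So there is $t\in[s/c,2s/c]$ for which the numbers $q_i=\E[\one[i\in G]e^{-t|G|}]$ satisfy
\[
\sum_i\bigl(q_i-xe^{-tc}\one[i\in S]\bigr)^2\le\frac{\eta c}{2s}.
\]
Call $i$ typical if its term is at most $\kappa^2$.
At most $\rho c<c$ examples are not typical.
A typical $i\in S$ has $p_i\ge q_i\ge1/2+\kappa$.
Since one exists, $\E e^{-t|G|}\ge1/2+\kappa$.
A typical $i\notin S$ then has $p_i\le q_i+1-\E e^{-t|G|}\le1/2$.
Thus $|H\triangle S|\le\rho c$,
so $\|\phi(H)-\phi(S)\|^2=2-2F(H,S)\le2\rho$, and the claim follows.

Now predict $H$ with probability $\lambda>0$ and sample otherwise,
where $(1-\lambda)(x^2+\eta)>x^2$.
Whenever $F^*\ge x$, the score is at least the smaller of $(1-\lambda)(x^2+\eta)$
and $(1-\lambda)x^2+\lambda(x-\sqrt{2\rho})$. Both exceed $x^2$. \qed
\end{proof}

\subsection{Consequences for Classifier Design}

A batch independent rule needs randomness, and its random choices must be coordinated.
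Apply Lemma~\ref{lem:test} with two equally likely topics and the types $\{1\}$ and $\{2\}$.
A deterministic batch independent rule decides each example from $p_i$ alone.
So $z_{\{1\}}=z_{\{2\}}\in\{0,1\}$, and the lemma gives $g_D(1/2)=0$.
Independent coin flips with biases $p_i$ also have $g_D(1/2)=0$,
because $\Pr(C_{\{1\}})\to0$.

On the other hand, the belief need not be exact.
Suppose that $P$ is drawn from a model, and let $\Delta=\|\E\Phi(P)-\E\Phi(G)\|$.
With $y=\|\E\Phi(G)\|\ge M^*$, the expected score is at least $y(y-\Delta)$.
It is also nonnegative, so it is at least $M^*(M^*-\Delta)$.

\section{Multilabel Setting}

By Theorem~\ref{th:square}, one sampled label matrix is within $1/4$ of optimal
for micro, macro, and per instance F1.
One might hope to do better when only these three metrics matter
and the prediction may depend on the whole matrix.
The following theorem rules this out, even for two of them.

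\begin{theorem}\label{th:multi}
Fix any two of micro, macro, and per instance F1, and let $0<x<1$ and $\varepsilon>0$.
The two metrics can be named $M_1$ and $M_2$ so that, for some belief,
$M_1^*\ge x$, $M_2^*\ge1-x-\varepsilon$, and every prediction $P$, random or not, satisfies
\begin{equation}\label{eq:frontier}
\frac{\E M_1(P,G)}{x}+\frac{\E M_2(P,G)}{1-x}\le1+\varepsilon .
\end{equation}
For macro and per instance F1, the rows of $G$ can be taken to be independent.
\end{theorem}
The scores $x^2$ and $(1-x)^2$ make the left side of (\ref{eq:frontier}) equal to one.
So at every level $x$, beating the square on one metric means missing it on the other.
\begin{proof}
There are $n$ documents and three kinds of labels:
one common label, $r$ private labels for each document, and $J\ge r/\eta^2$ noise labels.
Thus $m=1+nr+J$. Toss a coin that shows heads with probability $x$.
On heads, each document has the common label only.
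On tails, each document has its own private labels,
and has each noise label independently with probability $\eta$.

Predicting only the common label achieves micro and per instance F1 equal to $x$.
Predicting each document's private labels achieves macro F1 equal to $(1-x)nr/m$.

It suffices to prove (\ref{eq:frontier}) for a fixed $P$.
Let $\beta_i$ be the fraction of its own private labels predicted for document $i$,
and let $\beta$ be the mean of the $\beta_i$.
A private column scores zero unless the coin shows tails
and its one positive cell is predicted. Hence
\[
\E M_{\rm macro}\le(1-x)\beta+(J+1)/m .
\]
On heads, row $i$ has at most one true positive and at least $r\beta_i$ false positives.
On tails, Lemma~\ref{lem:noise} applies to each row and to the whole matrix. Hence
\[
\E M_{\rm micro}\le\frac{2x}{2+r\beta}+4\eta,
\qquad
\E M_{\rm instance}\le\frac1n\sum_{i=1}^n\frac{2x}{2+r\beta_i}+4\eta .
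\]
The function $\beta+2/(2+r\beta)$ is convex, so it is at most $1+2/r$ on $[0,1]$.
Choose $\eta$ small and $r$ large, then choose $J$, and finally take $n$ large.
This proves the theorem when $M_2$ is macro F1 and $M_1$ is either other metric.
Transposing the matrix handles micro and per instance F1.
The statements about macro and per instance F1 remain valid
if each document has its own independent coin. \qed
\end{proof}

Taking $x=1/2$ gives the exact price of serving several averages.

\begin{corollary}
For every belief, some random prediction is within $1/4$ of optimal in expectation
for micro, macro, and per instance F1 simultaneously.
No smaller constant is valid for any two of these metrics.
\end{corollary}

\section{Case Study}

This section applies the results to the Medline task of \cite{lipton},
without new experiments.
In that study, thresholding for macro F1 assigned the term ``Platypus''
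to 980 test articles, for a best achievable F1 below $0.0005$.

Consider a label with $p_i=b$ for all $n$ articles.
Thresholding at half the optimal score predicts it $n$ times,
while sampling predicts it $nb$ times on average.
The cost on this label is at most $2b$, because $F(P,G)\le2|P\cap G|/|P|$.
More generally, every count of predicted labels under sampling
has the same distribution as the corresponding true count.
Sampling also tunes no threshold,
so it has no selection step in which the winner's curse of \cite{lipton} could arise.

A human indexer can be viewed as drawing one sample.
Read in reverse, Theorem~\ref{th:square} then limits every automatic system,
much as the reliability of a test limits its correlations \cite{spearman}.

\begin{corollary}
Suppose that, given the articles $X$, two indexers produce
independent and identically distributed label matrices $G$ and $G'$.
Let $I=\E M(G',G)$ be their agreement under an averaged F1.
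Then every system that predicts from $X$ has $\E M(P,G)\le\sqrt I$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:square} gives $\E[M(P,G)\mid X]\le\sqrt{\E[M(G',G)\mid X]}$.
Apply Jensen's inequality. \qed
\end{proof}

For example, an agreement of $0.49$ limits all systems to $0.7$.
The square root cannot be improved.
Let one example be the only positive with probability $x$,
and otherwise let the positives be noise as in Lemma~\ref{lem:noise}.
Then $F^*\ge x$ while $I\le x^2+4\eta$.

\section{A Few Bits About the Batch}\label{sec:bits}

In practice, a system may store several candidate decisions for each example
and choose among them once the batch is known.
A \emph{menu} of size $L$ assigns to each belief
a random tuple of predictions $(P_1,\dots,P_L)$.
We require the tuple to be batch independent:
intersecting all its entries with $B'$ gives, in distribution, the tuple for $B'$.
The score of the menu is
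\[
\E\max_\ell\ \E_G F(P_\ell,G),
\]
where the inner expectation is over $G$ only.
The batch thus affects the decisions only through an index of $\log_2L$ bits.
Let $R(L)$ be the infimum of the regret over menus of size $L$.
Corollary~\ref{cor:quarter} says that $R(1)=1/4$.

In the population setting of \cite{lipton}, small menus suffice.
A threshold $\theta\le F^*/2$ scores at least $2\theta$,
since each example added beyond the optimal set contributes
at least $2\theta$ times as much to the numerator as to the denominator.
So $L$ equally spaced thresholds in $[0,1/2)$ lose at most $1/L$.
With dependent labels the rate is different.

\begin{theorem}\label{th:bits}
There are absolute constants $c_1,c_2>0$ such that for all $L\ge1$,
\[
\frac{c_1}{\sqrt{\ln(L+1)}}\le R(L)\le\frac{c_2}{\sqrt{\ln(L+1)}} .
\]
\end{theorem}
The optimal order is achieved by drawing $k$ samples in advance.
The batch then determines which samples may vote and how many votes are needed.

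\begin{proof}
\emph{Upper bound.}
Draw $G_1,\dots,G_k$ independently from the belief,
and draw independent uniform numbers $\xi_i\in(0,1)$ to break ties.
For $T\subseteq\{1,\dots,k\}$, let $v_T(i)$ be the number of $t\in T$ with $i\in G_t$.
The menu consists of
\[
P_{T,\theta}=\{i:v_T(i)+\xi_i>\theta\},
\]
where $\theta$ ranges over the multiples of $1/k^2$ in $[1,k+1]$.
It is batch independent and has $2^k(k^3+1)\le16^k$ entries.
We show that its regret is at most $4/\sqrt k$.
Together with $R(L)\le1/4$, this gives the upper bound.

Let $S$ be an optimal prediction. We may assume that $c=|S|\ge1$. Define
\[
u(i)=\E\Bigl[\one[i\in G]\frac{c}{c+|G|}\Bigr]\in[0,1],
\]
and write $u(P)=\sum_{i\in P}u(i)$, and likewise for other vectors.
If $|P|\le c$, then $\E F(P,G)\ge2u(P)/c$, with equality for $S$.

It suffices to exhibit a good random choice of entry.
Put each $t$ in $T$ independently with probability $c/(c+|G_t|)$, and write $v=v_T$.
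Then $v/k$ is an average of $k$ independent zero-one vectors.
Each has mean $u$, and its expected number of ones is $\E[c|G|/(c+|G|)]\le c$. Therefore
\[
\E\|v/k-u\|^2\le c/k
\qquad\text{and}\qquad
\E v(B)\le kc .
\]
Among the examples with $v(i)\ge1$, let $Q$ consist of the $c$ with largest $v(i)+\xi_i$,
or of all of them if there are at most $c$.
Then $v(Q)\ge v(S)$ and $u(Q)\ge v(Q)/k-\sqrt c\,\|v/k-u\|$. Taking expectations,
\[
\E u(Q)\ge u(S)-c/\sqrt k .
\]

Let $P=P_{T,\theta}$ for the smallest grid point $\theta$ with $|P_{T,\theta}|\le c$.
Then $P\subseteq Q$, with equality if at most $c$ examples have a vote.
Otherwise, let $i_0$ be the example ranked $c+1$.
Every member of $Q\setminus P$ has the same number of votes as $i_0$,
and its $\xi$ lies in $(\xi_{i_0},\xi_{i_0}+k^{-2}]$.
Given $v$, the number $\xi_{i_0}$ is the $j$th smallest of $N$ uniform variables,
for fixed $j$ and $N\le v(B)$.
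If $j=N$, then $P=Q$.
If $j<N$, the $N-j$ larger variables are uniform on $(\xi_{i_0},1)$ given $\xi_{i_0}$,
and $\E[1/(1-\xi_{i_0})\mid v]=N/(N-j)$ by the beta distribution.
In both cases $\E[\,|Q\setminus P|\mid v]\le N/k^2$.
Hence $\E|Q\setminus P|\le c/k$, and
\[
\E F(P,G)\ge\frac2c\Bigl(u(S)-\frac c{\sqrt k}-\frac ck\Bigr)\ge F^*-\frac4{\sqrt k}.
\]

\emph{Lower bound.}
Let $N$ be the smallest odd integer that is at least $256\ln(L+1)$.
The topic $(j,\sigma,e)$ is uniform on $\{1,\dots,N\}\times\{\pm1\}\times\{0,1\}$.
There is one example for each of the $K=2^{N+1}$ pairs $(s,f)\in\{\pm1\}^N\times\{0,1\}$,
positive when $s_j=\sigma$ and $f=e$.
There are also $K/8$ examples that are always positive.
We call all of these the core. Exactly $3K/8$ core examples are positive for every topic.

For $a\in\{\pm1\}^N$, let $A_a$ be the event $\sigma=a_j$, which has probability $1/2$.
The batch $B_a$ consists of the core together with noise examples
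that are negative on $A_a$ and otherwise are as in Lemma~\ref{lem:noise}.

Suppose that a prediction $P$ consists of $tK$ pairs and $t_0K$ always positive examples.
Let $h(P)=K^{-1}\sum_{(s,f)\in P}s\in\mathbb R^N$.
The functions $1,s_1,\dots,s_N$ are orthonormal under the uniform distribution on pairs,
so $\|h(P)\|^2\le t-t^2\le1/4$ by Bessel's inequality.
Given $A_a$, the pair $(s,f)$ is positive with probability $(1+\langle a,s\rangle/N)/4$. Thus
\begin{align}
\E[F(P,G)\mid A_a]
&=\frac{2t_0+t/2+\langle a,h(P)\rangle/(2N)}{t_0+t+3/8}\nonumber\\
&=\frac12+\frac{3(t_0-1/8)+\langle a,h(P)\rangle/N}{2(t_0+t+3/8)} .\label{eq:cond}
\end{align}
Since $t_0\le1/8$, this is at most $\frac12+\frac4{3N}\max\{0,\langle a,h(P)\rangle\}$.
Predicting noise examples as well can only lower it.

First consider the prediction made of the always positive examples
and the pairs with $\langle a,s\rangle>0$.
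It has $t_0=1/8$, $t=1/2$, and $\langle a,h(P)\rangle=\E|Z|/2$,
where $Z$ is a sum of $N$ independent random signs.
From $\E Z^2=N$, $\E Z^4\le3N^2$, and H\"older's inequality,
we get $\E|Z|\ge\sqrt{N/3}\ge\sqrt N/2$.
By (\ref{eq:cond}), every batch $B_a$ has
\[
F^*\ge\frac14+\frac1{16\sqrt N}.
\]

Now take any menu.
Its restriction to the core has a distribution that does not depend on $a$.
Let $a$ be uniform.
For $L+1$ fixed vectors of norm at most $1/2$, one of them zero,
the expected maximum of their inner products with $a$
is at most $\frac12\sqrt{2\ln(L+1)}$ by Massart's lemma \cite{massart}.
Off $A_a$, each entry has expected score at most $4\eta$.
So the score of the menu on $B_a$, averaged over $a$, is at most
\[
\frac14+\frac{\sqrt{2\ln(L+1)}}{3N}+2\eta\ \le\ \frac14+\frac1{32\sqrt N}+2\eta .
\]
Letting $\eta\to0$ gives $R(L)\ge1/(32\sqrt N)$. \qed
\end{proof}

\section{Discussion}

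In this paper, we measure how strongly F1 optimal decisions depend on the batch.
A system that knows nothing about the batch can secure the square of the optimal score,
and it can do so in only one way, by reporting a draw from its own beliefs.
The worst-case loss is $1/4$, which is also the loss forced by any two standard multilabel averages.
Reducing the loss to $\varepsilon$ takes on the order of $1/\varepsilon^2$ bits about the batch.

These are worst-case statements about expected scores.
When the metric and the batch are known, direct maximization is better than sampling,
often by a wide margin.
Our lower bounds use dependent labels, and they do not determine the price
when all labels are independent.
We also leave open the best guarantee at a single level above $1/2$,
and the case of F$\beta$ with $\beta\ne1$, which is not an inner product.

\end{document}
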